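\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newcommand{\defn}{\triangleq}
\newcommand{\mcf}[1]{\mathcal{#1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The one-channel image size characterization is uncomputable
when one of two thresholds is exponentially small}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sizes of two images of the same set over one discrete
memoryless channel, one at a constant threshold and one at the
threshold $e^{-nE}$. We show that, for every fixed rational $E>0$, no
algorithm that is given the source distribution and the channel can
approximate the achievable exponent region to arbitrary accuracy. The
largest ratio of the two sizes has a single-letter exponent, while the
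exponent of the smallest ratio is uncomputable. We also show that the
entropy characterization of a two-component source becomes
uncomputable once min-entropy is recorded alongside entropy. The
alphabets are finite but are part of the input. The proof rests on the
undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and
Vidick.
\end{abstract}

\section{Introduction}
The image size characterization problem was solved for one channel by
Ahlswede, G\'acs and K\"orner~\cite{AGK}, and for two channels by
K\"orner and Marton~\cite{KM77}. For any number of channels, Graves
and Wong~\cite{GW14,GW15} showed that a set may be cut into few parts
on which image sizes and output entropies agree. Second-order
refinements are given in \cite{LHV,Cao}. The aim of this theory is a
computable description of the achievable exponents~\cite[Ch.~15]{CK},
\cite{K87}.

Let $g^n_W(A,\eta)$ be the minimum size of a set
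$B\subseteq\mcf{Y}^n$ with $W^n(B|x^n)\geq\eta$ for all $x^n\in A$.
The first-order theory relies on the blowing-up lemma, by which the
exponent of $g^n_W(A,\eta)$ does not depend on $\eta\in(0,1)$. This
remains true for thresholds that vanish
subexponentially~\cite[Lemma~3]{GW14}. The goal of this work is to
show that just beyond that range there is no computable theory, even
for one channel.

Consider a source distribution $P$, a channel $W$, a constant
$\eta\in(0,1)$ and an exponent $E>0$. The \emph{image size problem}
studied here is to determine the region $\mcf{G}_E$ of all limits
\[
(a,b)=\lim\left(\frac1n\log g^n_W(A_n,e^{-nE}),\
\frac1n\log g^n_W(A_n,\eta)\right),
\]
taken along sequences of lengths $n\to\infty$ and nonempty sets
$A_n\subseteq\mcf{X}^n$ in which the types of all words converge
uniformly to $P$. Its two supporting lines of slope one are given by
\[
\underline\Gamma_E(P,W)\defn\inf_{(a,b)\in\mcf{G}_E}(b-a),\qquad
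\overline\Gamma_E(P,W)\defn\sup_{(a,b)\in\mcf{G}_E}(b-a).
\]
They say how little and how much an image can grow when its threshold
is raised.

The corresponding \emph{entropy problem} compares entropy with
min-entropy. Define
\begin{align*}
\Delta(W)&\defn\inf_{n,\,P_{X^n}}\frac1n
 \big[H(Y^n)-H_\infty(Y^n)\big],\\
\Phi(P,W)&\defn\inf_{n,\,f}\frac1n
 \big[H(Y^n|f(X^n))-H_\infty(Y^n|f(X^n))\big].
\end{align*}
In the first line the input is arbitrary, so $\Delta(W)$ measures how
flat the output information spectrum can be made. In the second line
$X^n\sim P^n$, and $f$ is any function on $\mcf{X}^n$. If $f(X^n)$ is
the message of a helper, the two terms give the rate at which $Y^n$
can be compressed and the exponent of the probability of guessing
$Y^n$ from that message alone.

We show that $\Delta$ and $\Phi$ are uncomputable
(cf.~Theorem~\ref{thm:entropy}), and that $\underline\Gamma_E$ is
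uncomputable for every fixed rational $E>0$
(cf.~Theorem~\ref{thm:image}). These statements concern algorithms
that must work for all finite alphabets. In contrast,
$\overline\Gamma_E$ has a single-letter formula, which follows by
standard methods (cf.~Theorem~\ref{thm:upper}).

Uncomputability is now known for the capacities of several memoryless
networks with relays or interfering senders; see \cite{Wyd} and the
references there. The closest work is that of Xiao~\cite{Xiao} on
quantum capacity, which encodes the subgroup tests of
\cite{BCLV,BCV} in the entropy difference of two channels with quantum
outputs. Three of our ingredients appear there: subgroup tests, input
letters that carry local tables, and the use of the higher-order terms
of the binary entropy to force a matching. Quantum outputs are
essential in \cite{Xiao}, since the maximal entropy difference of two
classical channels is additive. Here there is one sender, one
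classical channel and one output.

Our mechanism is as follows. Large min-entropy forces a vector of
features of the input to be sub-Gaussian, which limits how strongly
its coordinates can be correlated. Small Shannon entropy rewards
correlation. The best compromise is to make the coordinates equal in
pairs, and the pairs then define permutations. The main difficulty is
that an input may hide correlations that appear abruptly, as they do
when a code becomes decodable. Lemma~\ref{lem:select} shows that a
sub-Gaussian input gains nothing in this way.

We construct the inputs in section~\ref{sec:tests} and prove the
converse in section~\ref{sec:sparse}. The characterization results
are derived in section~\ref{sec:mt}, and their limits are discussed in
section~\ref{sec:conc}.

\section{Notation}\label{sec:notation}
Logarithms are natural, and $[i:j]\defn\{i,\ldots,j\}$. The output
distribution for the input distribution $\mu$ is $\mu W^n$. We write
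\[
H_\infty(Y)\defn-\log\max_yP_Y(y),\qquad
H_\infty(Y|U)\defn-\log\sum_u\max_yP_{UY}(u,y).
\]
A function of a rational channel, and possibly of a rational source
distribution, is \emph{computable} if one algorithm, given these data
and a rational $\epsilon>0$, returns its value to within $\epsilon$.

For fixed $W$ and $\eta\in(0,1)$ we have, uniformly over nonempty
$A\subseteq\mcf{X}^n$,
\begin{equation}\label{eq:gH}
\log g^n_W(A,\eta)=\max_{\mu:\,\mu(A)=1}H(\mu W^n)+o(n).
\end{equation}
The lower bound is \cite[Lemma~15.2]{CK}. The upper bound follows by
taking the union of the images of the $O(n)$ parts in
\cite[Theorem~2]{GW14}.

The Euclidean norm is $|\cdot|$, and $(M)_+$ is the positive part of a
symmetric matrix $M$. A \emph{sign} takes values in $\{-1,1\}$. The
divergence of a sign of mean $m$ from a fair sign is
\[
\psi(m)\defn\sum_{j\geq1}\frac{m^{2j}}{2j(2j-1)} .
\]
Thus $\psi$ is convex, $\psi(m)\leq m^2$, and $\psi(m)/m^2$ is
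strictly increasing in $|m|$. We put $\psi_*\defn\psi(1/2)$.

\section{Permutation Tests as Channel Inputs}\label{sec:tests}
Let $S$ be a finite set. A choice of a permutation of $[1:n]$ for each
$s\in S$ defines an \emph{action} $t\mapsto tw$ of the free group on
$S$, whose identity we denote by $1$. A \emph{test} consists of $S$, a
finite subset $L$ of the free group, and a family $\mcf{D}$ of subsets
of $L$. The \emph{pattern} of the point $t$ is $\{w\in L:tw=t\}$, and
$t$ \emph{passes} if its pattern belongs to $\mcf{D}$.

\begin{lemma}[{\cite[Theorems~7.3 and~7.4]{BCLV},
\cite[Theorem~2.31]{BCV}}]\label{lem:test}
There is an algorithm that assigns a test to each Turing machine, with
the following properties. If the machine halts, then in some finite
action every point passes. If it does not halt, then the fraction of
points that fail is bounded away from zero over all finite actions.
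\end{lemma}

This result extends $\mathrm{MIP}^*=\mathrm{RE}$~\cite{JNVWY}. In
\cite{BCLV} a test is a distribution on finitely many challenges. To
obtain the form above, let $L$ contain all queried words, and let
$\mcf{D}$ consist of the patterns that pass every challenge of
positive probability. We may take $S$ and $L$ nonempty. If $\mcf{D}$
is empty the machine is seen at once not to halt, and we exclude such
machines from now on.

Fix a test. Let $\mcf{B}\supseteq L$ be a ball about $1$, of radius at
least one, in the free group. Put
$\mcf{B}_s\defn\{w\in\mcf{B}:sw\in\mcf{B}\}$, which contains $1$, and
\[
d\defn4|S|+|L|+1,\qquad
\lambda\defn\Big(1+\frac1{2|L|}\Big)^{-1},\qquad
c\defn\frac{1-\lambda}{d|\mcf{B}|}\leq\frac18 .
\]
Give the pairs $(s,w)$ with $w\in\mcf{B}_s$ distinct coefficients
$c_{s,w}$ from $\{c/3,c/9,c/27,\ldots\}$.

A letter $x\in\mcf{X}$ consists of a pattern $\tau\in\mcf{D}$, a sign
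$\xi_w$ for each $w\in\mcf{B}$, and a sign $\kappa_a$ for each
\emph{port} $a\in S\times\{+,-\}$. It is subject to the condition that
$\xi_w=\xi_1$ for all $w\in\tau$. The \emph{table} of the port $(s,+)$
is $(\xi_{sw})_{w\in\mcf{B}_s}$, and that of $(s,-)$ is
$(\xi_w)_{w\in\mcf{B}_s}$. For a port $a$ with generator $s$ and table
$(\omega_w)$, define
\[
\ell_a\defn\sum_{w\in\mcf{B}_s}c_{s,w}\omega_w,\qquad
v_a\defn\kappa_a\sqrt{(1+\ell_a)/2}.
\]
Then $|\ell_a|\leq c$ and $|v_a|\leq3/4$. Balanced ternary expansions
are unique, so $|v_a|$ determines both the generator and the table.
The feature vector $F(x)\in[-1,1]^d$ consists of
\begin{enumerate}
\item the \emph{port values} $v_a$,
\item the \emph{checks} $\ell_a$ and
$\zeta_w\defn c\,\mathbf{1}\{w\notin\tau\}\,\xi_w\xi_1$ for $w\in L$,
and
\item the \emph{root} $\sqrt\lambda\,\xi_1$.
\end{enumerate}
An input $X^n$ has $N\defn2|S|n$ ports $(t,s,\pm)$. We write
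$F\in\mathbb{R}^{nd}$ for the vector of all its features and
$v\in\mathbb{R}^N$ for the vector of its port values. The components
of $X_t$ are written $\tau_t$, $\xi_{t,w}$, and so on.

Let $\theta=2^{-j}$ for a positive integer $j$. A \emph{reading} of
port $a$ is a sign of conditional mean $v_a$. Different readings are
conditionally independent given the input. Let $V$ be the channel that
takes an independent Poisson$(\theta)$ number of readings of each port
of a letter, and reports the first two readings of each port, or all
of them if there are fewer. Let $Q$ be the output distribution
obtained when readings are replaced by fair signs, and let
$\mcf{U}\defn(\theta\mathbb{Z}\cap[-1,1])^d$. To an input $X^n\sim\mu$
we associate
\begin{align*}
G&\defn D(\mu V^n\|Q^n)=nH(Q)-H(\mu V^n),\\
\Lambda&\defn\max_{u\in\mcf{U}^n}\log\Ex\,e^{\ip{u}{F}-|u|^2/2}\geq0.
\end{align*}
The two expressions for $G$ agree because $Q$ depends only on the
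numbers of reported readings, whose law does not depend on the input.

\begin{lemma}\label{lem:complete}
If every point of an action on $[1:n]$ passes, then there is an input
$X^n$ with rational probabilities such that
$G\geq\psi_*\theta^2e^{-2\theta}N$ and
\begin{equation}\label{eq:sg}
\Ex\,e^{\ip{u}{F}}\leq e^{|u|^2/2}\qquad
\text{for all }u\in\mathbb{R}^{nd}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Take independent fair signs $\xi(t)$ and $\kappa(t,s)$. Let $\tau_t$
be the pattern of $t$, let $\xi_{t,w}=\xi(tw)$, and give the sign
$\kappa(t,s)$ to both $(t,s,+)$ and $(ts,s,-)$. These two ports have
the same table, and hence the same value. In this way the ports form
$N/2$ pairs.

A pair reports exactly two readings with probability at least
$2\theta^2e^{-2\theta}$. The product of those readings then has mean
$\Ex v_a^2=1/2$. Divergence from a product distribution is at least
the sum of the marginal divergences, which gives the bound on $G$.

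To prove \eqref{eq:sg}, put $r(y)\defn\frac12y\tanh y$. For $y\geq0$,
concavity of $\tanh$ gives
\[
y-\tanh y=\int_0^y\tanh^2z\,dz\geq\tfrac13y\tanh^2y
\geq\tfrac13\big(r(y)^2\big)' .
\]
Hence $\log\cosh y\leq y^2/2-r(y)^2/3$ for all real $y$. Since
$z\mapsto\log\cosh\sqrt z$ is concave, it follows that
\begin{equation}\label{eq:cosh}
\log\cosh\big(y\sqrt{1+\ell}\big)\leq
\tfrac12y^2-\tfrac13r(y)^2+r(y)\ell .
\end{equation}
For each pair $i=\{a,b\}$ set $y_i=(u_a+u_b)/\sqrt2$, $r_i=r(y_i)$ and
$\ell_i=\ell_a=\ell_b$. Note that $y_i^2\leq u_a^2+u_b^2$. Averaging
over the signs $\kappa(t,s)$ and using \eqref{eq:cosh}, we get
\[
\Ex\,e^{\ip{u}{F}}\leq
\exp\Big(\tfrac12\sum_au_a^2-\tfrac13\sum_ir_i^2\Big)\,
\Ex\exp\Big(\sum_tu^\circ_t\sqrt\lambda\,\xi(t)+\sum_kb_k\chi_k\Big).
\]
Here $u_a$ and $u^\circ_t$ are the port and root coordinates of $u$.
The terms $b_k\chi_k$ are the checks, multiplied by their coordinates
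of $u$, together with the terms $r_i\ell_i$.

Each $\chi_k$ is a function of the signs $\xi(t)$, has mean zero, and
is bounded by $c$. Each $\xi(t)$ enters at most $d|\mcf{B}|$ of them.
Finner's inequality~\cite{Finner} states that
$\Ex\prod_kg_k\leq\prod_k(\Ex g_k^{1/p_k})^{p_k}$ for nonnegative
functions of independent variables, provided that the weights $p_k$ of
the functions depending on any one variable sum to at most one. Use
the weight $\lambda$ for each root factor and the weight $c$ for each
factor $e^{b_k\chi_k}$. By Hoeffding's lemma these factors contribute
at most $e^{(u_t^\circ)^2/2}$ and $e^{cb_k^2/2}\leq e^{b_k^2/3}$,
respectively. The terms in $r_i^2$ cancel, and \eqref{eq:sg} follows.
\end{IEEEproof}

\section{Sparse Observation of a Sub-Gaussian Input}\label{sec:sparse}
We now show that an input for which $G-\Lambda$ is nearly as large as
in Lemma~\ref{lem:complete} yields an action in which nearly all
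points pass. Implied constants in this section depend only on the
test. The first part of the next lemma is the usual duality between
sub-Gaussian bounds and transportation inequalities~\cite{BG}.

\begin{lemma}\label{lem:transport}
Let $\sigma\defn2\Lambda+nd\theta^2$. For every $U$ jointly
distributed with $X^n$,
\begin{equation}\label{eq:T}
\Ex\big|\Ex[F|U]\big|^2\leq2I(U;X^n)+\sigma .
\end{equation}
Furthermore, if $\nu_1,\nu_2,\ldots$ are the eigenvalues of the
conditional covariance matrix, given $U$, of any fixed subvector of
$F$, then
\begin{equation}\label{eq:spec}
\Ex\Big[\frac14\sum_{1<\nu_i\leq2}(\nu_i-1)^2
+\frac17\sum_{\nu_i>2}\nu_i\Big]\leq2I(U;X^n)+\sigma .
\end{equation}
\end{lemma}
\begin{IEEEproof}
For each value of $U$, let $m=\Ex[F|U]$ and let $u$ be a nearest point
of $\mcf{U}^n$. The variational formula for divergence gives
\[
\tfrac12|m|^2-\tfrac12|u-m|^2=\ip{u}{m}-\tfrac12|u|^2
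\leq D(P_{X^n|U}\|P_{X^n})+\Lambda .
\]
Averaging proves \eqref{eq:T}.

For each $\nu_i>1$, observe the component of the subvector along the
corresponding unit eigenvector, in independent Gaussian noise of
variance $\nu_i/(\nu_i-1)$. Adjoin these observations to $U$. This
increases the mutual information by at most
$\frac12\Ex\sum_{\nu_i>1}\log\nu_i$. Linear estimation of the $i$th
component from its observation explains a variance of $\nu_i-1$, and
the conditional mean explains at least as much. Applying \eqref{eq:T}
to the enlarged variable therefore gives
\[
\Ex\sum_{\nu_i>1}(\nu_i-1-\log\nu_i)\leq2I(U;X^n)+\sigma .
\]
Finally, $\nu-1-\log\nu$ is at least $(\nu-1)^2/4$ on $[1,2]$ and at
least $\nu/7$ on $[2,\infty)$.
\end{IEEEproof}

For a given input, let $K$ and $K^\circ$ be the covariance matrices of
the port values and of the roots, and put
\[
\mcf{E}\defn|\Ex F|^2+\tr(K^2-\mathrm{Id})_+
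+\tr(K^\circ-\mathrm{Id})_+ .
\]
Let $I_{ab}$ be the mutual information between a reading of $a$ and a
separate reading of $b$, where $a=b$ is allowed. With $m=\Ex v$, the
two readings have the joint distribution
\begin{equation}\label{eq:joint}
p(z,z')=\tfrac14\big[(1+zm_a)(1+z'm_b)+zz'K_{ab}\big].
\end{equation}
Bounding divergence by $\chi^2$-divergence gives
\begin{equation}\label{eq:chi}
I_{ab}\leq\frac{K_{ab}^2}{(1-m_a^2)(1-m_b^2)}\leq6K_{ab}^2 .
\end{equation}
The bound \eqref{eq:spec} controls the sum of the large eigenvalues,
whereas $\mcf{E}$ involves the sum of their squares. The next lemma
closes this gap. As in \cite{Mon}, we condition on a sparse random
sample. The additional step is to show that, at a suitable sample
size, the effect of one more reading hardly depends on the readings
already taken.

\begin{lemma}\label{lem:select}
Suppose that, along a sequence $\theta\to0$, there are inputs with
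$G-\Lambda\geq(\psi_*-o(1))\theta^2N$. Then there is a sequence of
inputs, possibly of other lengths, with
\begin{equation}\label{eq:good}
\mcf{E}=o(N)\qquad\text{and}\qquad
\sum_{a,b}I_{ab}\geq(2\psi_*-o(1))N .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The quantities $G$, $\Lambda$ and $N$ are additive over independent
repetitions of the input. We may therefore assume that
$N\geq\theta^{-4}$ and that $\theta N$ is an integer.

An \emph{observation} is a uniformly chosen port together with a
reading of it. Let $O,O_1,O_2,\ldots$ be observations that are i.i.d.\
given $X^n$, and let $O^k=(O_1,\ldots,O_k)$. Define
\[
m_k\defn\Ex[v|O^k],\quad \bar m_k\defn\Ex[m_k|X^n],\quad
M_k\defn\Ex|m_k|^2,\quad J_k\defn\sum_a\Ex\,\psi(m_{k,a}).
\]
Both $M_k$ and $J_k$ are nondecreasing. Since $I(O^k;X^n)\leq k$,
\eqref{eq:T} gives $J_k\leq M_k\leq2k+\sigma$.

By the chain rule, the divergence of $O^k$ from $k$ observations with
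fair signs is $\frac1N\sum_{h<k}J_h$. Its increments lie in $[0,1]$.
The output of $V^n$ is a function of a Poisson$(\theta N)$ number of
observations, so data processing gives
\begin{equation}\label{eq:G}
G\leq\frac1N\sum_{h<\theta N}J_h+\sqrt{\theta N},
\end{equation}
and the last term is $o(\theta^2N)$. In particular
$\Lambda\leq G\leq2\theta\Lambda+O(\theta^2N)$. It follows that
$\sigma=O(\theta^2N)$, and that $M_k\leq3k$ for all
$k\geq\theta^{3/2}N$ once $\theta$ is small. The terms with
$h<\theta^{3/2}N$ contribute $O(\theta^3N)$ to \eqref{eq:G}. The
hypothesis therefore provides an integer $h_*$ with
\begin{equation}\label{eq:hstar}
\theta^{3/2}N\leq h_*\leq\theta N,\qquad
J_{h_*}\geq(2\psi_*-o(1))h_* .
\end{equation}

\emph{Separate samples give nearly orthogonal estimates.}
Let $\theta^{3/2}N\leq h\leq k\leq\theta^{1/2}N$. Let $U$ consist of
$h$ fresh observations, and put $m'_h\defn\Ex[v|U]$. By the chain
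rule,
\[
I(U;O^k)\leq\frac1N\sum_{i<h}J_{k+i}\leq\frac{6hk}N .
\]
Draw $\tilde X^n$ from the posterior distribution given $O^k$, using
fresh randomness. Then $\tilde X^n$ has the law of $X^n$, and
$I(U;\tilde X^n)\leq I(U;O^k)$. Applying \eqref{eq:T} to
$(\tilde X^n,U)$ gives
$\Ex|\Ex[m_k|U]|^2\leq12hk/N+\sigma=O(\theta^{1/2}h)$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:orth}
\Ex\ip{\bar m_h}{\bar m_k}=\Ex\ip{m'_h}{m_k}
=\Ex\ip{m'_h}{\Ex[m_k|U]}=O(\theta^{1/4}h).
\end{equation}

\emph{The gain persists at larger sample sizes.}
For a sign $Z$ of mean $m$ we have $\psi(m)\geq\Ex\log(1+uZ)$ whenever
$|u|<1$. Apply this to a fresh reading of $a$, conditionally on
$(O^k,U)$, with $u$ determined by
\[
1+uZ=\frac{(1+m_{k,a}Z)(1+m'_{h,a}Z)}{1+m_{k,a}m'_{h,a}} .
\]
Summing over $a$ and using $\log(1+y)\leq y$ and \eqref{eq:orth}, we
obtain
\begin{equation}\label{eq:super}
J_{k+h}\geq J_k+J_h-O(\theta^{1/4}h).
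\end{equation}
Let $R$ be the largest integer with $R^{2R}\leq\theta^{-1/2}$, so that
$R\to\infty$. Put $k_i\defn R^i\theta N$ for $i\in[0:2R]$, and call
$[k_i:k_{i+1}-1]$ \emph{window} $i$. Iterating \eqref{eq:super} with
$h=h_*$ gives, uniformly in $i<2R$,
\begin{equation}\label{eq:window}
J_{k_{i+1}}-J_{k_i}\geq(2\psi_*-o(1))(k_{i+1}-k_i).
\end{equation}

\emph{The effect of one more observation is stable.}
Given $X^n$, the vector $m_k$ is a symmetric function of i.i.d.\
variables. It therefore has the orthogonal Hoeffding
decomposition~\cite{Hoef}
\[
m_k=\bar m_k+\sum_{\emptyset\neq T\subseteq[1:k]}\phi_k^{(|T|)}(O_T),
\]
whose components also depend on $X^n$. Write
$\phi_k\defn\phi_k^{(1)}(O)$. For $h\leq k$ in the range considered
above,
\[
M_h=\Ex\ip{m_h}{m_k}=\Ex\ip{\bar m_h}{\bar m_k}
+\sum_{p=1}^h\binom hp\Ex\ip{\phi_h^{(p)}}{\phi_k^{(p)}} .
\]
The case $h=k$ shows that $\Ex|\phi_h|^2\leq M_h/h$. For $p\geq2$ we
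have $\binom hp\leq(h/k)^2\binom kp$. By Cauchy--Schwarz, the terms
with $p\geq2$ thus sum to at most
$(h/k)\sqrt{M_hM_k}\leq3h\sqrt{h/k}$. Together with \eqref{eq:orth},
this gives
\[
\Ex\ip{\phi_h}{\phi_k}\geq M_h/h-O\big(\theta^{1/4}+\sqrt{h/k}\big).
\]
Now define $\delta_k\defn\Ex[v|O^k,O]-m_k$. Then
$\Ex|\delta_k|^2=M_{k+1}-M_k$ and
$\Ex[\delta_k|X^n,O]=\phi_{k+1}+\bar m_{k+1}-\bar m_k$. Since
$\Ex[\phi_h|X^n]=0$, we have
$\Ex\ip{\delta_k}{\phi_h}=\Ex\ip{\phi_{k+1}}{\phi_h}$. Hence, for
$k_0\leq h\leq k<k_{2R}$,
\begin{equation}\label{eq:stable}
\Ex|\delta_k-\phi_h|^2\leq M_{k+1}-M_k-M_h/h
+O\big(\theta^{1/4}+\sqrt{h/k}\big).
\end{equation}

Let $\alpha_i\defn M_{k_i}/k_i\in[0,3]$. Take $h=k_i$ and average
\eqref{eq:stable} over $k$ in a window $i'\geq i$. The right side
becomes at most $\alpha_{i'+1}-\alpha_i+o(1)$. As the left side is
nonnegative, $\alpha_{i+1}\geq\alpha_i-o(1)$ uniformly in $i$. By
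telescoping, some even $i\leq2R-2$ satisfies
$\alpha_{i+2}-\alpha_i\leq3/R$, and then also
$\alpha_{i+1}-\alpha_i\leq o(1)$. Fix this $i$. From now on let $k$
and $l$ be uniform on windows $i$ and $i+1$, independently of each
other and of everything else. Both $\delta_k$ and $\delta_l$ are close
to $\phi_{k_i}$ in mean square, so
\begin{equation}\label{eq:kl}
\Ex|\delta_k-\delta_l|^2=o(1).
\end{equation}

\emph{Large eigenvalues are negligible.}
Let $K_k$ be the covariance matrix of $v$ given $O^k$. Let $\Pi_k$
project onto its eigenvectors with eigenvalues greater than $2$. By
\eqref{eq:spec}, $\Ex\tr(\Pi_kK_k)=O(k_{i+1})$. Jointly with $O^k$,
the vector $\delta_l$ has the law of the martingale increment
$m_{l+1}-m_l$. Such increments are orthogonal, so
\[
\Ex|\Pi_k\delta_l|^2\leq
\frac{\Ex|\Pi_k(v-m_k)|^2}{k_{i+2}-k_{i+1}}
=\frac{\Ex\tr(\Pi_kK_k)}{k_{i+2}-k_{i+1}}=O(1/R).
\]
With \eqref{eq:kl} this gives $\Ex|\Pi_k\delta_k|^2=o(1)$. If $O$ is
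the reading $z$ of port $b$, Bayes' rule shows that $\delta_k$ is the
$b$th column of $K_k$ multiplied by $z/(1+zm_{k,b})$. Given $O^k$ and
$b$, this multiplier has second moment $(1-m_{k,b}^2)^{-1}\geq1$.
Therefore
\begin{equation}\label{eq:large}
\Ex\tr(\Pi_kK_k^2)\leq N\,\Ex|\Pi_k\delta_k|^2=o(N).
\end{equation}

Finally, evaluate $\mcf{E}$ and $I_{ab}$ for the posterior
distribution of $X^n$ given $(k,O^k)$. Since $k\leq\theta^{1/2}N$, the
bounds \eqref{eq:T}, \eqref{eq:spec} and \eqref{eq:large} give
$\Ex\,\mcf{E}=o(N)$; the eigenvalues in $(1,2]$ contribute
$O(\sqrt{Nk_{i+1}})$ by Cauchy--Schwarz. For each fixed $k$ we have
$J_{k+1}-J_k=\frac1N\Ex\sum_{a,b}I_{ab}$, so \eqref{eq:window} gives
$\Ex\sum_{a,b}I_{ab}\geq(2\psi_*-o(1))N$. Choose positive
$\epsilon\to0$ with $\Ex\,\mcf{E}\leq\epsilon^2N$. Some posterior
distribution then satisfies
\[
\sum_{a,b}I_{ab}-\mcf{E}/\epsilon\geq(2\psi_*-o(1))N .
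\]
By \eqref{eq:chi}, $\sum_{a,b}I_{ab}\leq6(N+\mcf{E})$. Thus this
posterior has $\mcf{E}=O(\epsilon N)$, and it satisfies
\eqref{eq:good}.
\end{IEEEproof}

\begin{lemma}\label{lem:round}
If a sequence of inputs satisfies \eqref{eq:good}, then there are
actions on $[1:n]$ in which all but $o(n)$ points pass.
\end{lemma}
\begin{IEEEproof}
We first find a partner for almost every port. Since
$K^2\preceq K+(K^2-\mathrm{Id})_+$, there are $\varepsilon_a\geq0$
with $\sum_a\varepsilon_a=o(N)$ such that
\begin{equation}\label{eq:row}
\sum_bK_{ab}^2\leq K_{aa}+\varepsilon_a .
\end{equation}
Call $a$ \emph{regular} if $|\Ex v_a|$, $|\Ex\ell_a|$ and
$\varepsilon_a$ are all at most $\epsilon$. Let $\epsilon\to0$ so
slowly that only $o(N)$ ports are irregular. By \eqref{eq:chi} and
\eqref{eq:row}, the pairs containing an irregular port contribute
$o(N)$ to $\sum I_{ab}$.

For regular $a$ and $b$, both $\Ex v_a^2$ and $K_{aa}$ equal
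$\frac12+O(\epsilon)$, and $|K_{ab}|\leq\frac12+O(\epsilon)$. Regard
the mutual information of \eqref{eq:joint} as a function of $K_{ab}$,
with the marginals held fixed. It vanishes at zero together with its
derivative. In the present range its second derivative is
$\sum_{z,z'}(16p(z,z'))^{-1}=(1+O(\epsilon))\psi''(K_{ab})$. Thus
$I_{ab}=(1+O(\epsilon))\psi(K_{ab})$.

For regular $a$, let $\rho_a$ be the largest $|K_{ab}|$ over regular
$b\neq a$. By \eqref{eq:row},
$\sum_{b\neq a}K_{ab}^2\leq\frac14+O(\epsilon)$, and so
\[
\sum_{b\text{ regular}}I_{ab}\leq
\psi_*+\frac{\psi(\rho_a)}{4\rho_a^2}+O(\epsilon).
\]
The middle term, extended continuously to zero, is strictly increasing
in $\rho_a$ and equals $\psi_*$ at $\rho_a=\frac12$. Since
$\rho_a\leq\frac12+O(\epsilon)$, \eqref{eq:good} forces
$\rho_a=\frac12+o(1)$ for all but $o(N)$ ports. For each such $a$,
call a maximizing $b$ its \emph{partner}. Then
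\[
\Ex(|v_a|-|v_b|)^2\leq\Ex v_a^2+\Ex v_b^2-2|\Ex v_av_b|=o(1).
\]
The magnitudes lie in a fixed finite set. Hence a port and its partner
have the same generator, and their tables agree with probability
$1-o(1)$.

Next, call distinct points $t,t'$ \emph{close} if
$\Ex\,\xi_{t,1}\xi_{t',1}\geq3/(4|L|)$. For a family $\mcf{M}$ of
disjoint pairs, the normalized indicator vectors of the pairs are
orthonormal. Evaluating the second moment matrix of the roots on them
gives
\[
\sum_{\{t,t'\}\in\mcf{M}}\lambda\big(1+\Ex\,\xi_{t,1}\xi_{t',1}\big)
\leq|\mcf{M}|+\mcf{E}.
\]
Because $\lambda(1+3/(4|L|))>1$, a maximal family of disjoint close
pairs has $o(n)$ members. Let $T_0$ be its union. No two points
outside $T_0$ are close.

Fix $s$, and consider the ports $(t,s,-)$ with $t\notin T_0$ that have
a partner. The table of $(t,s,-)$ has the entry $\xi_{t,1}$ at
position $1$. Two of these ports cannot share a partner, since their
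points would be close. Likewise, a partner of the form $(t',s,-)$ must
have $t'\in T_0$, so this happens only $o(n)$ times. For all but
$o(n)$ points $t$, the partner is therefore a port $(t',s,+)$, and
$t\mapsto t'$ is injective. Set $t's=t$, and extend this partial map
to a permutation.

Doing so for every $s$ defines an action in which
\[
\sum_t\Pr\{\xi_{t,sw}\neq\xi_{ts,w}\}=o(n)
\qquad\text{whenever }w,sw\in\mcf{B}.
\]
Substituting $ts^{-1}$ for $t$ and $s^{-1}w$ for $w$ gives the same
statement for $s^{-1}$. By induction on word length,
$\sum_t\Pr\{\xi_{t,w}\neq\xi_{tw,1}\}=o(n)$ for every $w\in\mcf{B}$.

Consequently, for all but $o(n)$ points $t$, the following hold for
every $w\in L$: the points $t$ and $tw$ lie outside $T_0$,
$\Pr\{\xi_{t,w}\neq\xi_{tw,1}\}=o(1)$, and $\Ex\,\zeta_{t,w}=o(1)$.
Every letter satisfies
$\xi_w\xi_1=\mathbf{1}\{w\in\tau\}+\zeta_w/c$. For such $t$ we thus
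have
\[
\Pr\{w\in\tau_t\}=\Ex\,\xi_{tw,1}\xi_{t,1}+o(1).
\]
This is $1-o(1)$ if $tw=t$, and at most $3/(4|L|)+o(1)$ otherwise. By
the union bound, $\tau_t$ equals the pattern of $t$ with probability
at least $\frac14-o(1)$. As $\tau_t$ always belongs to $\mcf{D}$, the
point $t$ passes.
\end{IEEEproof}

\section{Entropy and Image Size Characterization}\label{sec:mt}
We now realize $G$ and $\Lambda$ at the output of one channel. For a
channel $W$ and a distribution $\mu$ on $\mcf{X}^{n_0}$, let $\bar\mu$
be the average of the one-letter marginals of $\mu$, and put
\[
a(\mu)\defn\min\Big\{\frac1{n_0}H_\infty(\mu W^{n_0}),\,
H_\infty(\bar\mu W)\Big\},\qquad
b(\mu)\defn\frac1{n_0}H(\mu W^{n_0}).
\]
Note that $\Delta(W)\leq b(\mu)-a(\mu)$.

\begin{lemma}\label{lem:channel}
From a Turing machine and an integer $j\geq1$ one can compute a
channel $W_j$ with positive rational entries, and a real number
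$\beta_j$ to any accuracy, such that
\begin{enumerate}
\item if the machine halts, then for every $j$ some $\mu$ with
rational probabilities has $b(\mu)-a(\mu)\leq\beta_j$ over $W_j$, and
\item if it does not halt, then $\Delta(W_j)>\beta_j$ for all
sufficiently large $j$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Use the test of Lemma~\ref{lem:test} and $\theta=2^{-j}$. Let
$\mcf{Z}$ be the output alphabet of $V$. For a large integer $q$, let
$\mcf{Y}$ be the disjoint union of $\mcf{U}$ and
$\mcf{Z}\times[1:q]$, and define
\[
W(u|x)\defn\frac1q\,e^{\ip{u}{F(x)}-|u|^2/2},\qquad
W(z,i|x)\defn\frac{1-\pi(x)}q\,V(z|x),
\]
where $\pi(x)\defn\sum_uW(u|x)\leq|\mcf{U}|e^{d/2}/q$. We have
$W(z,i|x)\leq1/q=W(0|x)$ for all $x$. A most likely output word may
therefore be taken in $\mcf{U}^n$, and so
$H_\infty(Y^n)=n\log q-\Lambda$ for every input.

If the rows of two channels are within total variation
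$\epsilon\leq\frac12$, their output entropies differ by at most
$n(h_2(\epsilon)+\epsilon\log|\mcf{Y}|)$, where $h_2$ is the binary
entropy. This follows by coupling each letter and using Fano's
inequality. Compare $W$ with the channel $V(z|x)/q$, whose output
entropy is $n\log q+nH(Q)-G$. For fixed $j$, the resulting bound per
letter tends to zero as $q\to\infty$. Choose $q$ so that it is less
than $\theta^3/2$. All entries of $W$ are positive and computable. We
can therefore find a positive rational channel $W_j$, with entries so
close to those of $W$ in ratio that for every $n$ and every input
\begin{equation}\label{eq:two}
\begin{aligned}
\big|H_\infty(Y^n)-n\log q+\Lambda\big|&\leq n\theta^3,\\
\big|H(Y^n)-n\log q-nH(Q)+G\big|&\leq n\theta^3 .
\end{aligned}
\end{equation}
Put $\beta_j\defn H(Q)-2|S|\psi_*\theta^2e^{-2\theta}+2\theta^3$.

If the machine halts, take $\mu$ from Lemma~\ref{lem:complete}. By
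\eqref{eq:sg}, both $\mu$ and the one-letter input $\bar\mu$ have
$\Lambda=0$. Then 1) follows from \eqref{eq:two}.

Suppose instead that $\Delta(W_j)\leq\beta_j$ for infinitely many $j$.
For these $j$, \eqref{eq:two} gives inputs with
$G-\Lambda\geq\psi_*\theta^2e^{-2\theta}N-5n\theta^3$. By
Lemmas~\ref{lem:select} and~\ref{lem:round}, there are finite actions
in which the fraction of failing points tends to zero. By
Lemma~\ref{lem:test} the machine halts, which proves 2).
\end{IEEEproof}

The marginal $\bar\mu$ depends on an action that is not known in
advance. For rational $\epsilon\in(0,\frac12)$, we therefore use the
finite set $\mcf{N}_\epsilon$ of distributions on $\mcf{X}$ whose
entries are multiples of $1/\lceil|\mcf{X}|/\epsilon\rceil$. Rounding
upwards shows that for every $\bar\mu$ some $P\in\mcf{N}_\epsilon$
satisfies $P\geq(1-\epsilon)\bar\mu$ entrywise.

\begin{lemma}\label{lem:sets}
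Fix $W$, $\epsilon\in(0,\frac12)$, and $\mu$ on $\mcf{X}^{n_0}$ with
rational probabilities. Every type class in $\mcf{X}^n$ whose type is
at least $(1-2\epsilon)\bar\mu$ contains a nonempty set $A$ such that,
with $X^n$ uniform on $A$,
\begin{align*}
H_\infty(Y^n)&\geq n\big(a(\mu)-2\epsilon\log|\mcf{Y}|\big)-o(n),\\
\log g^n_W(A,\eta)&\leq n\big(b(\mu)+2\epsilon\log|\mcf{Y}|\big)+o(n).
\end{align*}
The error terms are uniform in the type.
\end{lemma}
\begin{IEEEproof}
Let $k$ be the largest integer such that $kn_0\leq(1-2\epsilon)n$ and
$k\mu$ is integer valued. Take the type class of $\mu$ in
$(\mcf{X}^{n_0})^k$. Append to all its members one fixed word, of
length $2\epsilon n+O(1)$, that completes the required type.

The uniform distribution on the type class of $\mu$ is at most a
polynomial in $k$ times $\mu^k$. Appending a fixed word does not
decrease the output min-entropy, so the first bound follows. For the
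second, use as an image the typical set of $(\mu W^{n_0})^k$ followed
by all possible suffixes.
\end{IEEEproof}

\begin{theorem}\label{thm:entropy}
Let the finite alphabets be part of the input.
\begin{enumerate}
\item No algorithm, given a channel $W$ with positive rational
entries, always returns a number within $1$ of $\Delta(W)$.
\item The function $\Phi(P,W)$ is not computable, even for channels
with positive entries.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Both entropies are additive over independent blocks, so the infimum
over $n$ that defines $\Delta$ is a limit. Hence
$\Delta(W^k)=k\Delta(W)$, and an algorithm as in 1) would compute
$\Delta$ to any accuracy. By Lemma~\ref{lem:channel}, a machine fails
to halt if and only if $\Delta(W_j)>\beta_j$ for some $j$. Searching
over $j$ and over accuracies would then enumerate the machines that do
not halt, which is impossible.

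For 2), Jensen's inequality gives
$H_\infty(Y^n|U)\leq\sum_uP_U(u)H_\infty(Y^n|U=u)$. Thus
$\Phi(P,W)\geq\Delta(W)$ for every $P$. We claim that every $\mu$ with
rational probabilities satisfies
\begin{equation}\label{eq:phi}
\min_{P\in\mcf{N}_\epsilon}\Phi(P,W)\leq
b(\mu)-a(\mu)+4\epsilon|\mcf{Y}| .
\end{equation}
Choose $P\in\mcf{N}_\epsilon$ with $P\geq(1-\epsilon)\bar\mu$. For
each type class $T$ covered by Lemma~\ref{lem:sets}, take its set
$A\subseteq T$. With positive probability, $O(n|T|/|A|)$ random
coordinate permutations of $A$ cover $T$. Fix such coverings. Let
$f(x^n)$ name the first copy that contains $x^n$, and let $f(x^n)=0$
if there is none. Then $\Pr\{f(X^n)=0\}\to0$, and \eqref{eq:gH} gives
\[
H(Y^n|f(X^n))\leq n\big(b(\mu)+2\epsilon\log|\mcf{Y}|\big)+o(n).
\]
If $i$ names a copy of $A\subseteq T$, then
\[
\Pr\{f(X^n)=i,\,Y^n=y^n\}\leq P^n(T)\frac{|A|}{|T|}\,
e^{-n(a(\mu)-2\epsilon\log|\mcf{Y}|)+o(n)} .
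\]
The factors $P^n(T)|A|/|T|$ sum to $O(n)$ over all copies. Also
$\Pr\{f(X^n)=0,\,Y^n=y^n\}\leq e^{-nH_\infty(PW)}$. Since
$PW\leq\bar\mu W+\epsilon$ entrywise, we have
$H_\infty(PW)\geq a(\mu)-\epsilon|\mcf{Y}|$. Summing these bounds over
the values of $f$ proves \eqref{eq:phi}.

By Lemma~\ref{lem:channel}, the machine now fails to halt if and only
if
\[
\min_{P\in\mcf{N}_\epsilon}\Phi(P,W_j)>\beta_j+4\epsilon|\mcf{Y}|
\]
for some $j$ and some rational $\epsilon\in(0,\frac12)$, where
$\mcf{Y}$ is the output alphabet of $W_j$. If $\Phi$ were computable,
we could again enumerate these machines.
\end{IEEEproof}

\begin{theorem}\label{thm:image}
Fix any $\eta\in(0,1)$ and any rational $E>0$, and let the finite
alphabets be part of the input. Then $\underline\Gamma_E(P,W)$ is not
computable. In particular, no algorithm approximates $\mcf{G}_E$ to a
prescribed Hausdorff distance for all rational $P$ and $W$.
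\end{theorem}
\begin{IEEEproof}
Given $W$, choose a rational $\gamma\in(0,1)$ with
$2\gamma\log|\mcf{Y}|\leq E$, and an integer $r\geq e^{2E}$. Add to
$W$ an idle input $\circ$ that always produces a new output $\circ$.
Then attach to every output an independent uniform label from $[1:r]$.
Call the resulting channel $W'$. For a distribution $P$ on $\mcf{X}$,
let $P'$ give mass $1-\gamma$ to $\circ$ and mass $\gamma P(x)$ to
each $x\in\mcf{X}$.

Suppose that all words of $A$ have the same idle positions, and that
the number of other positions is $n'\leq2\gamma n$. Regard $A$ as a
subset of $\mcf{X}^{n'}$, and put
\[
h\defn\max_{\mu:\,\mu(A)=1}H_\infty(\mu W^{n'})
\leq n'\log|\mcf{Y}|\leq nE .
\]
We claim that
\begin{equation}\label{eq:lp}
r^ne^{h-nE}\leq g^n_{W'}(A,e^{-nE})\leq2r^ne^{h-nE}.
\end{equation}
Under a maximizing $\mu$, each output word of $W'$ has probability at
most $r^{-n}e^{-h}$, which gives the lower bound. By the minimax
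theorem there is a distribution $\rho$ on $\mcf{Y}^{n'}$ such that
$\sum_y\rho(y)W^{n'}(y|x)\geq e^{-h}$ for all $x\in A$. Take each $y$
with $\lceil r^ne^{h-nE}\rho(y)\rceil\leq r^n$ of its label sequences.
This is an $e^{-nE}$-image of $A$. Its size is at most
$r^ne^{h-nE}+|\mcf{Y}|^{n'}$, and
$|\mcf{Y}|^{n'}\leq e^{nE}\leq r^ne^{-nE}$. This proves \eqref{eq:lp}.

Applying \eqref{eq:gH} with the maximizing $\mu$ gives
$\log g^n_{W'}(A,\eta)\geq n\log r+h+n'\Delta(W)-o(n)$. Hence
\[
\log\frac{g^n_{W'}(A,\eta)}{g^n_{W'}(A,e^{-nE})}
\geq nE+n'\Delta(W)-o(n).
\]
For a general $A$, split the words according to their idle positions.
Different parts have disjoint sets of possible outputs, so both image
sizes are sums over the parts. The ratio for $A$ is thus at least the
smallest ratio for a part. If the types converge to $P'$, then
$n'/n\to\gamma$ in every part. Therefore
$\underline\Gamma_E(P',W')\geq E+\gamma\Delta(W)$ for every $P$.

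In the other direction, let $\mu$ have rational probabilities, and
choose $P\in\mcf{N}_\epsilon$ with $P\geq(1-\epsilon)\bar\mu$. Apply
Lemma~\ref{lem:sets} at length $n'=\lfloor\gamma n\rfloor$, with types
tending to $P$, and append idle letters. An $\eta$-image over $W$,
taken with all label sequences, is an $\eta$-image over $W'$.
Combining this with the lower bound in \eqref{eq:lp}, we arrive at
\[
\Delta(W)\leq\min_{P\in\mcf{N}_\epsilon}
\frac{\underline\Gamma_E(P',W')-E}{\gamma}
\leq b(\mu)-a(\mu)+4\epsilon|\mcf{Y}| .
\]
Now take $W=W_j$. By Lemma~\ref{lem:channel}, the machine fails to
halt if and only if the middle expression exceeds
$\beta_j+4\epsilon|\mcf{Y}|$ for some $j$ and some rational
$\epsilon\in(0,\frac12)$. As before, $\underline\Gamma_E$ cannot be
computable.
\end{IEEEproof}

The opposite supporting line behaves quite differently. The following
formula combines the telescoping identity of \cite{KM77,CK} with a
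change of measure, as in \cite{TW}.

\begin{theorem}\label{thm:upper}
For every $P$ and $W$, every $\eta\in(0,1)$ and every $E>0$,
\[
\overline\Gamma_E(P,W)=\max\big[H(Y|U)-H(\tilde Y|U)\big].
\]
The maximum is over joint distributions with $P_X=P$, $P_{Y|XU}=W$ and
$D(P_{\tilde Y|XU}\|W|P_{XU})\leq E$, in which $U$ takes at most
$|\mcf{X}|+1$ values.
\end{theorem}
\begin{IEEEproof}
Given $A$, use \eqref{eq:gH} to choose $X^n$ on $A$ with
$H(Y^n)\geq\log g^n_W(A,\eta)-o(n)$. Let $B$ be a minimum
$e^{-nE}$-image of $A$. Given $X^n$, draw $\tilde Y^n$ from
$W^n(\cdot|X^n)$ conditioned on $B$, independently of $Y^n$. Then
$H(\tilde Y^n)\leq\log|B|$ and
$D(P_{\tilde Y^n|X^n}\|W^n|P_{X^n})\leq nE$. With
$U_t\defn(Y^{t-1},\tilde Y_{t+1}^n)$ we have $P_{Y_t|X_tU_t}=W$ and
\[
H(Y^n)-H(\tilde Y^n)=\sum_t\big[H(Y_t|U_t)-H(\tilde Y_t|U_t)\big].
\]
Moreover
$H(\tilde Y_t|X_t,U_t)\geq H(\tilde Y_t|X^n,\tilde Y_{t+1}^n)$, so the
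divergences $D(P_{\tilde Y_t|X_tU_t}\|W|P_{X_tU_t})$ sum to at most
$nE$. Take $U=(t,U_t)$ with $t$ uniform. The support lemma of
\cite{CK} reduces $U$ to $|\mcf{X}|+1$ values while preserving $P_X$,
the divergence and the objective. Compactness then gives the upper
bound.

Conversely, take a feasible distribution. By mixing
$P_{\tilde Y|XU}$ slightly with $W$, we may assume that its divergence
is less than $E$. Approximate $P_{UX}$ by types, fix $u^n$, and let
$A$ be the corresponding conditional type class. The words
conditionally typical for $P_{\tilde Y|U}$ given $u^n$ form an
$e^{-nE}$-image of $A$ for large $n$. There are
$e^{nH(\tilde Y|U)+o(n)}$ of them. A uniform input on $A$ has output
entropy $nH(Y|U)+o(n)$, so \eqref{eq:gH} completes the proof.
\end{IEEEproof}

\section{Concluding Remark}\label{sec:conc}
A converse proof often passes from an event of probability $e^{-nE}$
to an event of constant probability by enlarging an image.
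Theorem~\ref{thm:upper} gives the exact cost of this step for the
worst set. Theorem~\ref{thm:image} shows that its cost for the best
set cannot be computed, however small the positive rational $E$ is.
The subexponential condition in \cite[Lemma~3]{GW14} thus also marks
the point at which the one-channel theory stops being computable. What
is excluded is any formula that can be evaluated to arbitrary
accuracy. Descriptions without cardinality bounds, of the kind given
for capacity regions in \cite{Li,SS}, are not excluded.

Our alphabets grow with the Turing machine, and we do not exhibit one
fixed channel for which $\Delta(W)$ is an uncomputable number. Since
$0\leq H_\alpha(Y^n)-H_\infty(Y^n)\leq n\log|\mcf{Y}|/(\alpha-1)$, the
analogue of $\Delta$ for the R\'enyi entropy of order $\alpha>1$ is
uncomputable when $\alpha$ is part of the input. We do not know
whether this holds for a fixed finite order such as $\alpha=2$, or
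whether Theorem~\ref{thm:image} has an analogue for thresholds that
approach one exponentially fast.

\end{document}
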